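# Short proofs of the risk bound and oracle properties in an additive model for high-dimensional functional time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Guan and Shang (2025) fit an additive model for high-dimensional functional time series by least squares, with a roughness penalty and a two-level group bridge penalty. Their theory rests on a mean squared error bound, from which they derive global and local oracle properties. We prove the bound in a few lines by comparing the estimator with the point halfway to the truth. A second comparison, in which an estimated group is deleted and then doubled, gives selection consistency at both levels without Karush–Kuhn–Tucker conditions. The bound is obtained in its stated form, with the eigenvalue assumption read per observation. The oracle properties need different tuning conditions and a different covariance from those printed. We prove corrected versions and show why the corrections are needed.

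**Keywords:** bivariate splines; functional time series; group bridge penalty; oracle property; risk bound

## 1. Introduction

A high-dimensional functional time series records one curve per period in each of many regions. Annual mortality curves for the prefectures of Japan are an example. Wang, Guan and Shang (2025), hereafter WGS, predict the curve of one region from the past curves of all regions, using coefficient surfaces that may vanish entirely or on part of their domain. Their Theorem 1, which we take as the main theorem, bounds the mean squared error of the estimated coefficients. Their Theorems 2 and 3 build on it to identify the relevant regions and the relevant parts of each surface. Our aim is a short, self-contained derivation of this theory.

Bridge penalties have a well-developed asymptotic theory. Knight and Fu (2000) found the limit laws in fixed dimension, and Huang, Horowitz and Ma (2008) allowed the dimension to grow. The closest earlier work is Huang, Ma, Xie and Zhang (2009), who introduced the group bridge. They obtain a rate by comparing the estimator with the true vector, selection from the Karush–Kuhn–Tucker (KKT) conditions, and the limit law from convergence of minimizers. Functional versions appear in Wang et al. (2020) and Xun, Guan and Cao (2022).

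The bound of WGS has the form of Theorem 3.1 of Zou and Zhang (2009) for the adaptive elastic net. Both proofs pass through an auxiliary ridge estimator. For a bridge penalty this causes a difficulty: the quantity $\eta_\gamma$ in the proof of WGS contains negative powers of the norms of ridge estimates. It is therefore random, and it diverges when a predictor is inactive. That proof also leaves out the triangle-level penalties.

We make two simplifications. First, we compare the estimator with the midpoint between it and the truth. This gives the risk bound in one step, for the full penalty and with a nonrandom $\eta_\gamma$. No auxiliary estimator or matrix inverse is needed. The step is a variant of the argument of Huang et al. (2009), from whom we take the linear bound on a concave penalty. Comparison at a convex combination is familiar from convex problems (Bühlmann and van de Geer, 2011). Here it brings the leading constant below the required value of 4.

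Second, we add the two inequalities obtained by deleting and by doubling an estimated group. The response cancels, and what remains says that a nonzero group cannot be small. Selection then follows from the risk bound, so the KKT analysis disappears. Lower bounds of this kind were obtained by Chen, Xu and Ye (2010) for single coordinates, from second-order conditions; see Xue, Feng and Wu (2019) for related results on groups. Ours is a finite-difference version that accommodates overlapping groups.

Section 2 defines the estimator and Section 3 states the results. Section 4 gives examples explaining where our statements depart from the printed ones, and Section 5 concludes. The proofs are in the Appendix. Their only substantial outside input is a martingale central limit theorem, used for the normal limits alone.

## 2. Model specification and estimation

For a fixed target region $s$, the model is
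$$
\mathcal X_{ts}(v)=\sum_{g=1}^S\int_{\mathcal I}\beta_{sg}(u,v)\,\mathcal X_{t-1,g}(u)\,du+\epsilon_{ts}(v). \tag{1}
$$

### 2.1. Spline representation

The square $\mathcal I\times\mathcal I$ is cut into $L$ triangles, and each surface is expanded in $Q$ Bernstein polynomials on each triangle. With $n$ response curves observed at $M$ points, WGS work with the linear model
$$
y=\Psi\gamma_\star+\epsilon,\qquad y\in\mathbb R^N,\quad \gamma_\star\in\mathbb R^K,\quad N=nM,\quad K=SLQ. \tag{2}
$$

There are two kinds of groups of coordinates. A *predictor group* contains the $LQ$ coefficients $\gamma_g$ of one surface. A *triangle group* contains the $Q$ coefficients $\gamma_{g,l}$ of one surface on one triangle. For a group $G$, let $\gamma_G$ be $\gamma$ with the coordinates outside $G$ set to zero.

We call $G$ *null* if $\gamma_{\star G}=0$ and *active* otherwise. Let $B_1$ be the set of active predictors and $C_1^g$ the set of active triangles of predictor $g$.

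### 2.2. Penalized estimation

Fix $\nu\in(0,1)$, weights $c_G>0$ and a positive semidefinite roughness matrix $R$. For nonrandom $\lambda_1,\lambda_2\ge0$, put
$$
\mathcal L_n(\gamma)=\|y-\Psi\gamma\|^2+\lambda_1\mathcal P(\gamma)+\lambda_2\gamma^\top R\gamma,
\qquad
\mathcal P(\gamma)=\sum_Gc_G\|\gamma_G\|_1^\nu. \tag{3}
$$
The sum runs over groups of both kinds, and $\|\cdot\|$ is the Euclidean or operator norm.

Smoothness across edges is imposed through the subspace $V=\{\gamma:H\gamma_g=0\text{ for all }g\}$, which contains $\gamma_\star$. WGS include this constraint when defining the method and omit it in their theoretical section. We cover both cases by allowing $H=0$. The estimator $\widehat\gamma$ is any measurable global minimizer of $\mathcal L_n$ over $V$.

Write
$$
A=\Psi^\top\Psi+\lambda_2R,\qquad z=\Psi^\top\epsilon-\lambda_2R\gamma_\star,\qquad \Delta=\widehat\gamma-\gamma_\star,
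$$
and let $\rho_{\min},\rho_{\max}$ be the extreme eigenvalues of $A$. Expanding the squares gives
$$
\mathcal L_n(\gamma_\star+h)=\text{const}+h^\top Ah-2z^\top h+\lambda_1\mathcal P(\gamma_\star+h). \tag{4}
$$
We assume throughout that $\rho_{\min}>0$, so a minimizer exists.

## 3. Theoretical results

In statements involving $n\to\infty$, the groups, the weights, $H$, $R$ and $\gamma_\star$ are fixed.

**Assumption 1.** There are constants $0<a_0\le b_0<\infty$ such that $a_0N\le\rho_{\min}\le\rho_{\max}\le b_0N$ almost surely.

**Assumption 2.** $\lambda_1/N\to0$ and $\lambda_2/N\to0$.

**Assumption 3.** The rows of $(\Psi,\epsilon)$ form successive blocks $(\Psi_i,\epsilon_i)$ of a fixed size $m$. The $\epsilon_i$ have a fixed common law with mean zero and covariance $\sigma^2C$, where $0<\sigma^2<\infty$ and $C$ is a correlation matrix. Each $\epsilon_i$ is independent of $(\Psi_1,\dots,\Psi_i,\epsilon_1,\dots,\epsilon_{i-1})$.

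These correspond to Assumptions 2, 3 and 6 of WGS. They print the eigenvalue condition without the factor $N$, although their proof uses eigenvalues that grow with the sample size. Example 1 shows that the bound fails if the eigenvalues stay bounded.

Assumption 3 covers both fixed designs and lagged responses. Taking $m=M$ gives independent error curves with arbitrary correlation along a fixed grid. Taking $m=1$ gives independent errors at the grid points, and then $M$ may grow. We do not need the assumptions of WGS that the surfaces are smooth and that $R$ is positive definite.

**Theorem 1** (Risk bound). *Let*
$$
\eta_\gamma=\sum_{G\text{ active}}c_G\,|G|^{1/2}\,\|\gamma_{\star G}\|_1^{\nu-1}.
$$
*For every realization of the data,*
$$
\rho_{\min}\|\widehat\gamma-\gamma_\star\|\le\tfrac43\big(\|z\|+\lambda_1\eta_\gamma\big). \tag{5}
$$
*Under Assumptions 1–3, there are constants $0<a<b<\infty$ such that, for every $n$,*
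$$
\mathbb E\|\widehat\gamma-\gamma_\star\|^2\le
4\,\frac{\lambda_1^2\eta_\gamma^2+\lambda_2^2\|\gamma_\star\|^2+nMb\sigma^2}{(nMa+\lambda_2)^2}. \tag{6}
$$

Inequality (6) is Theorem 1 of WGS. In the setting of Zou and Zhang (2009), where $R=I$, $m=1$ and the eigenvalues of $\Psi^\top\Psi/N$ lie in $[a,b']$, we have $\rho_{\min}\ge Na+\lambda_2$. Squaring (5) then gives (6) for all tuning parameters, with this $a$, with $b=Kb'$, and with $32/9$ in place of $4$.

The next lemma links estimation to selection. Like (5), it is deterministic and holds in any dimension.

**Lemma 1.** *Let $G$ be a predictor group, or any group if $H=0$. Then either $\widehat\gamma_G=0$ or*
$$
\|\widehat\gamma_G\|^{2-\nu}\ge\frac{(1-\nu)\,c_G\lambda_1}{2\rho_{\max}}.
$$

A null group is therefore estimated as exactly zero once the estimation error falls below this threshold. The first assumption below ensures that it does. The second is used only for the normal limits.

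**Assumption 4.** $(N^{\nu/2}+\lambda_2)/\lambda_1\to0$.

**Assumption 5.** $\lambda_1/\sqrt N\to0$, and there are nonrandom matrices $\Gamma,\Omega$ such that, in probability,
$$
N^{-1}\Psi^\top\Psi\to\Gamma,\qquad N^{-1}\sum_i\Psi_i^\top C\Psi_i\to\Omega,\qquad N^{-1}\max_i\|\Psi_i\|^2\to0.
$$

In place of Assumption 4, WGS require $(\rho_{\max}+\lambda_2)/\lambda_1\to0$. With $\rho_{\max}$ of order $N$, this is stronger than Assumption 4 and contradicts Assumption 2. With $\rho_{\max}$ divided by $N$, it is too weak for selection (Example 2). Our two conditions on $\lambda_1$ are the classical ones for bridge estimators (Knight and Fu, 2000; Huang et al., 2008).

Let $V_0$ be the subspace of $V$ on which all null groups vanish, and let the columns of $U$ be an orthonormal basis of $V_0$. Put
$$
T=U(U^\top\Gamma U)^{-1}U^\top,\qquad W=\sigma^2T\Omega T,
$$
with $T=0$ if $V_0=\{0\}$. The matrix $W$ is the asymptotic covariance of least squares over $V_0$, the estimator available to someone who knows the null groups.

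**Theorem 2** (Global oracle property). *Under Assumptions 1–4,*
$$
P\big(\{g:\widehat\gamma_g\ne0\}=B_1\big)\to1.
$$
*If Assumption 5 also holds, then $\sqrt{nM}\,(\widehat\gamma-\gamma_\star)$, restricted to the predictors in $B_1$, converges in law to a centered normal vector whose covariance is the corresponding block of $W$.*

The same is true within each active surface.

**Theorem 3** (Local oracle property). *Under Assumptions 1–4,*
$$
P\big(\{l:\widehat\gamma_{g,l}\ne0\}=C_1^g\text{ for all }g\in B_1\big)\to1.
$$
*If Assumption 5 also holds, then for each $g\in B_1$ the vector $\sqrt{nM}\,(\widehat\gamma-\gamma_\star)$, restricted to the triangles in $C_1^g$, converges in law to a centered normal vector whose covariance is the corresponding block of $W$.*

To compare the covariance with that of WGS, take $H=0$ and $C=I$, and let $J$ contain the coordinates of all active triangles. Then $W$ vanishes outside $J\times J$, and
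$$
W_{JJ}=\sigma^2(\Gamma_{JJ})^{-1}=\sigma^2\operatorname*{plim}N\Sigma_J,
\qquad
\Sigma_J=(A_{JJ})^{-1}(\Psi^\top\Psi)_{JJ}(A_{JJ})^{-1}.
$$
WGS print $\sigma^2\Sigma^{-1}$ for sandwich matrices $\Sigma$ of this form. That expression has order $N$, so it cannot be the limiting covariance.

## 4. Examples

The examples concern model (2) with a fixed design, fixed $M$ and independent $\mathcal N(0,\sigma^2)$ errors. Take $H=0$, $R=I$ and $\lambda_2=0$, with at least one active and one null predictor. If $\widetilde\gamma$ is the least squares estimator, then
$$
\mathcal L_n(\gamma)=\text{const}+(\gamma-\widetilde\gamma)^\top A(\gamma-\widetilde\gamma)+\lambda_1\mathcal P(\gamma).
$$

**Example 1** (The eigenvalues must grow). Let the eigenvalues of $A$ stay between two positive constants, and let $\lambda_1\to\infty$ with $\lambda_1=o(n)$. This meets the conditions of WGS read literally. The inequality $\mathcal L_n(\widehat\gamma)\le\mathcal L_n(0)$ gives
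$$
\lambda_1\mathbb E\,\mathcal P(\widehat\gamma)\le\mathbb E\,\widetilde\gamma^\top A\widetilde\gamma=\gamma_\star^\top A\gamma_\star+K\sigma^2=O(1).
$$
Hence $\widehat\gamma\to0\ne\gamma_\star$ in probability, while the right side of (6) tends to zero.

In the next two examples, $A/N$ converges to a positive definite matrix $\Gamma$.

**Example 2** (Selection needs $\lambda_1/N^{\nu/2}\to\infty$). Let $\lambda_1=O(N^{\nu/2})$. Since $\mathcal P$ is subadditive, $\mathcal L_n(\widehat\gamma)\le\mathcal L_n(\widetilde\gamma)$ gives
$$
\rho_{\min}\|\widehat\gamma-\widetilde\gamma\|^2\le\lambda_1\mathcal P(\widetilde\gamma-\widehat\gamma)\le O(N^{\nu/2})\,\|\widehat\gamma-\widetilde\gamma\|^\nu.
$$
Thus $\sqrt N\|\widehat\gamma-\widetilde\gamma\|\le k$ for a constant $k$. For a coordinate $j$ of a null predictor, $\widehat\gamma_j=0$ forces $|\sqrt N\widetilde\gamma_j|\le k$. The probability of this stays away from one, because $\sqrt N\widetilde\gamma_j$ is normal with variance bounded away from zero.

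**Example 3** (A centered limit fails at $\lambda_1=\sqrt N$). Differentiating $t\mapsto\mathcal L_n(t\widehat\gamma)$ at $t=1$ gives
$$
2\widehat\gamma^\top(A\Delta-z)+\nu\lambda_1\mathcal P(\widehat\gamma)=0.
$$
With $\lambda_1=\sqrt N$, Theorem 1 gives $\sqrt N\Delta=O_p(1)$, and so
$$
\gamma_\star^\top\Gamma\sqrt N\Delta\xrightarrow{d}\mathcal N\big(-\tfrac\nu2\mathcal P(\gamma_\star),\ \sigma^2\gamma_\star^\top\Gamma\gamma_\star\big).
$$
By Theorem 2, $\Delta$ is supported on the active predictors with probability tending to one. Their scaled error therefore has no centered normal limit.

## 5. Conclusion

Two comparisons account for the risk and selection properties of this estimator. Moving halfway to the truth bounds the error from above. Deleting and doubling a group bounds its size from below, and selection follows when the first bound is smaller than the second.

As in WGS, the theorems concern global minimizers in the spline model (2). We do not address spline approximation error or the convergence of a particular fitting algorithm.

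## Appendix

### Proof of Theorem 1

Let $\bar\gamma=\gamma_\star+\Delta/2\in V$. For a group $G$, put $x=\|\gamma_{\star G}\|_1$ and $\widehat x=\|\widehat\gamma_G\|_1$. Since $\|\bar\gamma_G\|_1\le\max(x,\widehat x)$, the difference $\|\bar\gamma_G\|_1^\nu-\widehat x^{\,\nu}$ can be positive only if $\widehat x<x$. In that case $G$ is active and $\widehat x^{\,\nu}\ge x^{\nu-1}\widehat x$, so the difference is at most
$$
x^\nu-\widehat x^{\,\nu}\le x^{\nu-1}(x-\widehat x)\le x^{\nu-1}|G|^{1/2}\|\Delta\|.
$$
Summing over groups gives $\mathcal P(\bar\gamma)-\mathcal P(\widehat\gamma)\le\eta_\gamma\|\Delta\|$. By (4), the inequality $\mathcal L_n(\widehat\gamma)\le\mathcal L_n(\bar\gamma)$ now yields
$$
\tfrac34\,\Delta^\top A\Delta\le z^\top\Delta+\lambda_1\eta_\gamma\|\Delta\|\le(\|z\|+\lambda_1\eta_\gamma)\|\Delta\|,
$$
which proves (5).

It remains to take expectations. By Assumption 3, the terms of $\Psi^\top\epsilon=\sum_i\Psi_i^\top\epsilon_i$ are centered and uncorrelated. Put $b=mKb_0$ and $r=\max(1,\|R\|)$. Since $\|C\|\le m$ and $\operatorname{tr}(\Psi^\top\Psi)\le Kb_0N$,
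$$
\mathbb E\|z\|^2=\lambda_2^2\|R\gamma_\star\|^2+\sigma^2\sum_i\mathbb E\operatorname{tr}(\Psi_i^\top C\Psi_i)\le r^2\lambda_2^2\|\gamma_\star\|^2+Nb\sigma^2.
$$
Squaring (5) and setting $a=a_0/(2r)$, we get
$$
\mathbb E\|\Delta\|^2\le\frac{32}{9}\cdot\frac{\lambda_1^2\eta_\gamma^2+\lambda_2^2\|\gamma_\star\|^2+Nb\sigma^2}{(2Na)^2}.
$$
This implies (6) whenever $\lambda_2\le Na$. By Assumption 2 only finitely many $n$ remain, and enlarging $b$ covers them. ∎

### Proof of Lemma 1

For $w\in V$, add the two inequalities $\mathcal L_n(\widehat\gamma)\le\mathcal L_n(\widehat\gamma\pm w)$. The terms linear in $w$ cancel, leaving
$$
\lambda_1\big\{2\mathcal P(\widehat\gamma)-\mathcal P(\widehat\gamma+w)-\mathcal P(\widehat\gamma-w)\big\}\le2w^\top Aw\le2\rho_{\max}\|w\|^2. \tag{7}
$$
Take $w=\widehat\gamma_G$, which lies in $V$ under either hypothesis on $G$. For every group $F$,
$$
\|(\widehat\gamma\pm w)_F\|_1=\|\widehat\gamma_F\|_1\pm\|w_F\|_1.
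$$
By concavity of $x^\nu$, each group makes a nonnegative contribution to the braces in (7). Since $2^\nu\le1+\nu$, the group $G$ itself contributes
$$
c_G(2-2^\nu)\|w\|_1^\nu\ge c_G(1-\nu)\|w\|^\nu.
$$
If $w\ne0$, divide by $\|w\|^\nu$. ∎

### Proof of selection in Theorems 2 and 3

Theorem 1 and Assumptions 2 and 4 give $\|\Delta\|=O_p(N^{-1/2}+\lambda_1/N)=o_p(1)$. Every active group is therefore retained with probability tending to one. Moreover,
$$
\frac{\rho_{\max}}{\lambda_1}\|\Delta\|^{2-\nu}
=O_p\!\left(\frac{N^{\nu/2}}{\lambda_1}+\Big(\frac{\lambda_1}{N}\Big)^{1-\nu}\right)=o_p(1). \tag{8}
$$
A null group has $\|\widehat\gamma_G\|\le\|\Delta\|$. By (8), every null group covered by Lemma 1 vanishes with probability tending to one. This proves selection in Theorem 2, and in Theorem 3 for $H=0$, the case analyzed by WGS.

*Extension to $H\ne0$.* Deleting a single triangle may violate the constraint, so we use (7) with a different $w$. Split $\mathcal P=\mathcal P_0+\mathcal P_+$ into the sums over null and active groups. The function $\mathcal P_+$ is Lipschitz, with some constant $D$, on a fixed open ball $\mathcal B$ about $\gamma_\star$.

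Let $w$ be the component of $\widehat\gamma$ orthogonal to $V_0$. Then $w\in V$, it agrees with $\widehat\gamma$ on the null groups, and $\|w\|\le\|\Delta\|$ because $\gamma_\star\in V_0$. The function $\mathcal P_0$ is continuous and positive on the unit sphere of $V\cap V_0^\perp$. By homogeneity, $\mathcal P_0(w)\ge\kappa\|w\|^\nu$ for a constant $\kappa>0$.

With probability tending to one, both $\widehat\gamma\pm w$ lie in $\mathcal B$. The braces in (7) are then at least $(1-\nu)\kappa\|w\|^\nu-2D\|w\|$, so $w\ne0$ implies
$$
(1-\nu)\kappa\le\frac{2\rho_{\max}}{\lambda_1}\|\Delta\|^{2-\nu}+2D\|\Delta\|^{1-\nu}.
$$
The right side is $o_p(1)$ by (8). Hence $P(\widehat\gamma\in V_0)\to1$. ∎

### Proof of normality in Theorems 2 and 3

With $\mathcal B$ and $D$ as above, we have $\widehat\gamma\in V_0\cap\mathcal B$ with probability tending to one. On that set $\mathcal P=\mathcal P_+$. For every unit vector $u\in V_0$ and all small real $t$, (4) gives
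$$
0\le\mathcal L_n(\widehat\gamma+tu)-\mathcal L_n(\widehat\gamma)\le2t\,u^\top(A\Delta-z)+t^2u^\top Au+\lambda_1D|t|.
$$
Letting $t\to0$ from both sides shows that $\|U^\top(A\Delta-z)\|\le\lambda_1D/2$.

On the same event $\Delta=UU^\top\Delta$. Also $\lambda_1+\lambda_2=o(\sqrt N)$, $\Psi^\top\epsilon=O_p(\sqrt N)$, and $A/N\to\Gamma$ in probability, where $\Gamma$ is positive definite by Assumption 1. Therefore
$$
\sqrt N\Delta=T\,N^{-1/2}\Psi^\top\epsilon+o_p(1). \tag{9}
$$

We use the martingale central limit theorem in the following form (Pollard, 1984, Theorem VIII.1). Let $(\xi_{ni})$ be a martingale difference array, and let $\mathbb E_{i-1}$ denote conditional expectation given the past. Suppose that, in probability, $\sum_i\mathbb E_{i-1}\xi_{ni}^2\to v$ for a constant $v>0$, and $\sum_i\mathbb E_{i-1}[\xi_{ni}^2;|\xi_{ni}|>\delta]\to0$ for each $\delta>0$. Then $\sum_i\xi_{ni}\to\mathcal N(0,v)$ in law.

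Fix a unit vector $e\in\mathbb R^K$ and take $\xi_{ni}=N^{-1/2}e^\top\Psi_i^\top\epsilon_i$, with the past generated by $\Psi_1,\dots,\Psi_i,\epsilon_1,\dots,\epsilon_{i-1}$. The sum of conditional variances is at most $m\sigma^2b_0$ and converges in probability to $v=\sigma^2e^\top\Omega e$. If $v=0$, it follows that $\sum_i\xi_{ni}\to0$ in mean square.

If $v>0$, put $\phi(x)=\mathbb E[\|\epsilon_1\|^2;\|\epsilon_1\|>x]$, which tends to zero as $x\to\infty$. Since $\sum_i\|\Psi_ie\|^2\le b_0N$,
$$
\sum_i\mathbb E_{i-1}[\xi_{ni}^2;|\xi_{ni}|>\delta]\le b_0\,\phi\!\left(\frac{\delta\sqrt N}{\max_i\|\Psi_i\|}\right)\to0
$$
in probability, so the theorem applies.

By the Cramér–Wold device, $N^{-1/2}\Psi^\top\epsilon\to\mathcal N(0,\sigma^2\Omega)$ in law. Then (9) gives $\sqrt N\Delta\to\mathcal N(0,W)$ in law, and both normal limits follow by taking subvectors. ∎
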